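\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\def\negl{\mathrm{negl}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A log-normal law and exact tail asymptotics for long Brownian-driven tandem queues with intermediate inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary content $L_n$ of the $n$th buffer of a tandem queue with a Brownian input at every node, as $n\to\infty$. The inputs are independent with a common variance $\sigma^2$, and the spare capacity $\mu_n$ of node $n$ has increments bounded between two positive constants. We prove that $\log(\mu_nL_n/\sigma^2)$ is asymptotically normal, with centering $\frac34\log\log n$ and variance $\frac32\log\log n$. We find the exact asymptotics of every positive moment, and of the probability that $\mu_nL_n/\sigma^2$ exceeds $(\log n)^\beta$ for every $\beta>3/4$. In particular, $\E L_n$ is asymptotic to a universal multiple of $\sigma^2(\log n)^{3/2}/\mu_n$. For two buffers at distance $r\le\sqrt n$ with $r\to\infty$, we find the exact asymptotics of the joint moments. Their limiting copula is Gaussian whenever $\log\log r/\log\log n$ converges.
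\end{abstract}

\noindent{\bf MSC(2020):} 60K25, 60K35, 60F05, 60F10.

\noindent{\bf Keywords:} Brownian-driven tandem queue, stationary distribution, exact tail asymptotics, log-normal law, copula.

\section{Introduction}

Semimartingale reflecting Brownian motion (SRBM) in an orthant, which goes back to Harrison and Reiman \cite{HR}, is the standard diffusion model of a queueing network. Under the skew symmetry condition of Harrison and Williams \cite{HW}, its stationary distribution is a product of exponential laws. Without that condition explicit formulas are rare, and much of the work has turned to tails. In two dimensions, the exact tail asymptotics of the marginals were determined by Dai and Miyazawa \cite{DM}.

A basic network without product form is the tandem queue with intermediate inputs. Each node receives the output of the previous node together with an input of its own. For fluid networks with nondecreasing intermediate inputs there are transform formulas for any number of nodes \cite{Kella,DDR}, but these do not cover Brownian inputs. Miyazawa and Rolski \cite{MR} obtained exact tail asymptotics for two nodes. Dai, Dawson and Zhao \cite{DDZ} studied three nodes, using the kernel method for the last buffer and copulas for the dependence between buffers. They closed by asking about higher dimensions.

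In this paper we let the number of nodes tend to infinity, as Glynn and Whitt \cite{GW} did for a line with a single input stream. We assume that the inputs are independent with a common variance $\sigma^2$. We also assume that the spare capacity $\mu_n$ of node $n$ has increments bounded between two positive constants. Let $L_n$ be the stationary content of node $n$, and put $Z_n=\mu_nL_n/\sigma^2$. For a single queue, $Z_1$ is exponential with mean $1/2$. Far downstream the law is quite different. Theorem \ref{marg} shows that
\[
\frac{\log Z_n-\frac34\log\log n}{\sqrt{\frac32\log\log n}}\Longrightarrow N(0,1),
\]
and that for all $q,x>0$,
\[
\E Z_n^q\sim A(q)(\log n)^{\frac34q(q+1)},\qquad
\P\big(Z_n>x(\log n)^{\frac34(1+2q)}\big)\sim\frac{A(q)\,x^{-q}(\log n)^{-\frac34q^2}}{q\sqrt{3\pi\log\log n}} .
\]
The function $A$ does not depend on the parameters of the network. Thus the single-queue formula for the mean is too small by a factor of order $(\log n)^{3/2}$, and that mean is produced by rare congestion. With identical increments of spare capacity, the total content of the first $n$ nodes grows like $(\log n)^{5/2}$. Theorem \ref{joint} treats two buffers. For $r\to\infty$ with $r\le\sqrt n$, it gives
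\[
\E[L_nL_{n-r}]\sim\Big(\frac{\log n}{\log r}\Big)^{3/2}\E L_n\,\E L_{n-r},
\]
and it identifies the limiting copula. We know of no earlier limit law, or order of magnitude, for a deep node of this network.

Our method has three steps.
\begin{itemize}
\item[(i)] We write $L_n$ as the difference of two maxima of a Gaussian field over monotone paths, and find the growth rate of such maxima.
\item[(ii)] We show that the slope of an optimal path, observed on smaller and smaller scales near the last node, is close to a product of independent factors.
\item[(iii)] Adding a node and adding time give the moments of order $\frac12$ and $-\frac12$ of each factor. Over a short range of scales, these two moments determine a Gaussian approximation to its logarithm.
\end{itemize}

Step (i) is a tool, and it belongs to an established line of work. The exponent $3/4$ comes from the matching problems of Shor \cite{Shor}, Leighton and Shor \cite{LS} and Rhee and Talagrand \cite{RT}. It reappears in the random field Ising model \cite{DW}. Otto, Palmieri and Wagner \cite{OPW} proved the existence of the leading constant in a linearized problem, and we use their theorem. The isotropic nonlinear problem is treated by Cheng, Otto and Palmieri \cite{COP}. Our comparison of a path with its dyadic chords follows \cite{LS,OPW}; see also \cite{RW}.

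Steps (ii) and (iii), which concern the increment of the maximum across a single node, are the main contribution. They use two standard devices of last passage percolation, namely path crossing and the derivation of straightness from curvature (cf.\ Newman \cite{Newman}). The passage from transforms to exact tails follows the mod-Gaussian method \cite{FMN}. Intermittency of a similar kind is known for a critical drift-diffusion equation \cite{OW}.

Section 2 introduces the model and its variational representation. Section 3 carries out step (i), and Section 4 steps (ii) and (iii). Marginal distributions are treated in Section 5 and joint distributions in Section 6. Section 7 contains concluding remarks.

\section{Model and Preliminaries}

Node $k\ge1$ has processing rate $c_k$ and exogenous input $\lambda_kt+\sigma B_k(t)$, where the $B_k$ are independent standard Brownian motions. Its output goes to node $k+1$. Put $c_0=0$ and $a_k=c_k-c_{k-1}-\lambda_k$. As in \cite{MR,DDZ}, the buffer contents are defined by
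\begin{equation}\label{model}
L_k(t)=L_k(0)+\sigma B_k(t)-a_kt-Y_{k-1}(t)+Y_k(t),
\end{equation}
where $Y_0=0$ and $Y_k$ is the least nondecreasing process, started at $0$, that keeps $L_k$ nonnegative. Throughout we assume
\begin{equation}\label{ass}
0<a_-\le a_k\le a_+<\infty\qquad(k\ge1).
\end{equation}
This is a uniform version of the condition $a_k>0$ used in \cite{DDZ}. The spare capacity of node $n$ is
\[
\mu_n=c_n-(\lambda_1+\dots+\lambda_n)=a_1+\dots+a_n .
\]
The first $n$ buffers form an SRBM with a unique stationary distribution \cite{HW}. We write $L_k$ for the stationary contents and $S_k=L_1+\dots+L_k$. Dividing \eqref{model} by $\sigma$ leaves $Z_n=\mu_nL_n/\sigma^2$ unchanged, so all proofs take $\sigma=1$.

The letters $C,c$ denote positive constants that may change from line to line. We often use Gaussian concentration \cite[Chapter 5]{BLM}. If $G$ is the almost surely finite supremum of a separable Gaussian family with variances at most $v$, then
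\begin{equation}\label{conc}
\E e^{z(G-\E G)}\le e^{z^2v/2}\quad(z\in\R),\qquad \P(|G-\E G|>x)\le2e^{-x^2/(2v)} .
\end{equation}

\begin{lem}\label{rep}
Jointly in $k$,
\[
S_k\overset{d}{=}\max_{t_1\ge\dots\ge t_k\ge0}\ \sum_{j\le k}\big(B_j(t_j)-a_jt_j\big).
\]
\end{lem}

\begin{proof}
Start the network empty. Let $\xi_j(u,t)$ be the increment of the process $B_j(t)-a_jt$ over $[u,t]$. By \eqref{model}, the increment of $Y_{k-1}$ over $[u,t]$ is $S_{k-1}(t)-S_{k-1}(u)-\sum_{j<k}\xi_j(u,t)$. The Skorokhod formula for $L_k$ therefore gives
\[
S_k(t)=\max_{u\le t}\Big\{S_{k-1}(u)+\sum_{j\le k}\xi_j(u,t)\Big\}.
\]
Induction and time reversal give the stated maximum with the extra constraint $t_1\le t$. Now let $t\to\infty$.
\end{proof}

It is convenient to count from the downstream end, so that \emph{column} $k$ of an $n$-node network is node $n+1-k$. We leave out the drifts until Section 5. For $0\le i\le j$ and $0\le u\le v$, define
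\[
G_{i,j}(u,v)=\max\Big\{\sum_{k=i+1}^jB_k(t_k):\ u\le t_{i+1}\le\dots\le t_j\le v\Big\},\qquad G_{i,i}=0 .
\]
The maximizers form a compact set that is closed under coordinatewise maxima. We call the largest one the \emph{optimal path}, and its coordinate $t_m$ its \emph{crossing time} at column $m$. For $i<m\le j$,
\begin{equation}\label{split}
G_{i,j}(u,v)=\max_{u\le w\le v}\{G_{i,m}(u,w)+G_{m,j}(w,v)\},
\end{equation}
and the maximum is attained at the crossing time. Let $T_{N,m}(v)$ be the crossing time at column $m$ for $G_{0,N}(0,v)$, and put $T_{N,m}=T_{N,m}(1)$. Then
\begin{equation}\label{comp}
T_{N,m'}(v)=T_{m,m'}(T_{N,m}(v))\qquad(m'\le m\le N).
\end{equation}
For a fixed $h>0$, we also put
\[
\ell^r_N(v)=G_{r,N}(0,v)-G_{r+1,N}(0,v),\qquad \ell_N=\ell^0_N,\qquad D_N(v)=G_{0,N}(0,v)-G_{0,N}(h,v).
\]
Note that $0\le\ell^r_N(v)\le\max_{[0,v]}B_{r+1}$. Brownian scaling gives $T_{N,m}(v)\overset d=vT_{N,m}$ and, jointly in $r$, $\ell_N^r(v)\overset d=\sqrt v\,\ell^r_N(1)$.

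Moreover, $\ell_N(1)>0$ almost surely. Indeed, by induction the optimal path of $G_{1,N}(0,1)$ starts at a time $t_2>0$, which is independent of $B_1$. Hence $\ell_N(1)\ge\max_{[0,t_2]}B_1>0$, and this forces the optimal path of $G_{0,N}(0,1)$ to start at a positive time.

\begin{lem}\label{order}
The following hold for arbitrary continuous functions $B_k$.
\begin{itemize}
\item[(i)] The optimal path of $G_{i,j}(u,v)$ is nondecreasing in $u$ and $v$, and nonincreasing in $i$ and $j$.
\item[(ii)] $\ell^r_N(v)$ is nondecreasing in $v$ and nonincreasing in $N$. Also, $D_N(v)$ is nonincreasing in $v\ge h$.
\item[(iii)] Let $r+1<m\le N$. If the two optimal paths defining $\ell^r_N(v)$ cross column $m$ in $[v_-,v_+]$, then $\ell^r_m(v_-)\le\ell^r_N(v)\le\ell^r_m(v_+)$. Likewise, if the two optimal paths defining $D_N(v)$ cross column $m$ in $[v_-,v_+]$ and $v_-\ge h$, then $D_m(v_+)\le D_N(v)\le D_m(v_-)$.
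\end{itemize}
\end{lem}

\begin{proof}
Extend a path by $t_k=-\infty$ for $k\le i$ and $t_k=+\infty$ for $k>j$, with $B_k(\pm\infty)=0$. Replacing two paths $t,t'$ by $t\vee t'$ and $t\wedge t'$ preserves the sum of their values. If $t,t'$ are optimal for problems that differ in one parameter, the new paths are admissible for the same two problems, and so are optimal. This gives (i).

For $v<v'$, the same exchange gives
\[
G_{r,N}(0,v)+G_{r+1,N}(0,v')\le G_{r,N}(0,v')+G_{r+1,N}(0,v).
\]
This is the first claim of (ii). The other two follow by exchanging the optimal paths of $G_{r,N+1}$ and $G_{r+1,N}$, and of $G_{0,N}(0,v')$ and $G_{0,N}(h,v)$.

For (iii), use the crossing time of one path as a trial value in \eqref{split} for the other, and apply (ii).
\end{proof}

Put $g(N)=\E G_{0,N}(0,1)$ and $f(N)=g(N)/\sqrt N$. Then $\E G_{i,j}(u,v)=g(j-i)\sqrt{v-u}$.

\begin{lem}\label{gbasic}
The function $g$ is nondecreasing and concave, and $g(m+n)^2\ge g(m)^2+g(n)^2$. Moreover,
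\begin{equation}\label{almost}
f(N)\ge f(n)\sqrt{1-n/N}\qquad(n\le N),
\end{equation}
and $f(N)\to\infty$.
\end{lem}

\begin{proof}
The difference $g(N)-g(N-1)=\E\ell_N(1)$ is nonnegative and nonincreasing. By \eqref{split}, $g(m+n)\ge g(m)\sqrt w+g(n)\sqrt{1-w}$. Optimizing over $w$ shows that $g^2$ is superadditive, which implies \eqref{almost}.

It remains to show that $f$ is unbounded. For $0<\eta<1$, put
\[
H(w)=G_{0,n}(0,w)+G_{n,2n}(w,2),\qquad \Delta=H(1+\eta)-H(1-\eta),\qquad \Xi=\sum_{k\le2n}B_k(2).
\]
Let $\Xi_w=\sum_{k\le n}B_k(w)$. Reversing time and the order of the columns shows that $(G_{0,n}(0,w),\Xi_w)$ has the law of $(G_{0,n}(0,w)-\Xi_w,-\Xi_w)$. Hence $\E[\Xi_wG_{0,n}(0,w)]=nw/2$. Applying this to both blocks gives $\E[\Xi H(w)]=n(1+w)$.

We have $\E\Delta=0$, and $\|\Delta\|_2\le C\sqrt n$ by \eqref{conc}. By H\"older's inequality,
\[
2n\eta=\E[\Xi\Delta]\le\|\Xi\|_6\|\Delta\|_1^{2/3}\|\Delta\|_2^{1/3},
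\]
so $\E|\Delta|\ge c\eta^{3/2}\sqrt n$. Since $G_{0,2n}(0,2)\ge\max\{H(1-\eta),H(1+\eta)\}$, we get
\[
f(2n)\ge(1-\eta^2)f(n)+c\eta^{3/2}.
\]
For small $\eta$, this is incompatible with a bounded $f$.
\end{proof}

\section{Coarse Graining and Growth Rate}

Let $W_1,W_2,\dots$ be independent two-sided Brownian motions. For a penalty $\Psi$, put
\[
V_K(\Psi)=\max_{x_0=x_K=0}\Big\{\sum_{j=1}^{K-1}W_j(x_j)-\sum_{j=1}^K\Psi(x_j-x_{j-1})\Big\}.
\]
Otto, Palmieri and Wagner \cite[Theorem 2]{OPW} proved that there is a constant $\alpha\in(0,\infty)$ such that $V_K(x^2/2)/(K\log K)\to\alpha$ as $K\to\infty$ through powers of two. The convergence holds in an exponential Orlicz norm, and hence in $L^1$. By Brownian scaling,
\begin{equation}\label{opw}
\E V_K(bx^2/2)=b^{-1/3}\,\E V_K(x^2/2)\sim b^{-1/3}\alpha K\log K\qquad(b>0).
\end{equation}
Define
\[
\gamma=4(\alpha/3)^{3/4},\qquad \Phi(x)=1+x/2-\sqrt{1+x}\quad(x\ge-1),\qquad\Phi(x)=\infty\quad(x<-1).
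\]
Thus $\Phi\ge0$, and $\Phi(x)\sim x^2/8$ as $x\to0$.

\begin{lem}\label{two}
Let $f=f(n)\ge2$ and $K\ge2$. Then $\E V_K(f\Phi)\le Kf(K)$ and, with an absolute implied constant,
\[
f(Kn)=f+K^{-1}\E V_K(f\Phi)+O(\log f).
\]
\end{lem}

\begin{proof}
Cut $Kn$ columns into $K$ blocks of length $n$. Let $\bar B_j$ be $n^{-1/2}$ times the sum of the $B_k$ in block $j$, and put
\[
R_j(u,v)=n^{-1/2}G_{(j-1)n,jn}(u,v)-\bar B_j(u)-f\sqrt{v-u}.
\]
By \eqref{split},
\[
Kf(Kn)=\E\max_{0=h_0\le\dots\le h_K=K}\ \sum_{j=1}^K\Big\{\bar B_j(h_{j-1})+f\sqrt{h_j-h_{j-1}}+R_j(h_{j-1},h_j)\Big\}.
\]
Write $h_j=j+x_j$ and $W_j(x)=\bar B_{j+1}(j+x)-\bar B_{j+1}(j)$. Without the terms $R_j$, the right side equals $Kf+\E V_K(f\Phi)$. Dropping the penalty $\Phi$ shows that $\E V_K(f\Phi)\le g(K-1)\sqrt K\le Kf(K)$.

For integers $k\le l$, let $R_j^*(k,l)$ be the supremum of $|R_j(u,v)|$ over $u\le v$ with $u\in[k,k+1]$ and $v\in[l,l+1]$. Use a grid of mesh $1/\lceil f^2\rceil$. The passage value increases with the interval $[u,v]$. Also $R_j(u,v)\ge-f\sqrt{v-u}\ge-1$ when $[u,v]$ contains no grid point. Rounding the interval outwards and inwards therefore gives
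\[
R_j^*(k,l)\le\max_{\rm grid}|R_j|+\operatorname*{osc}_{[k,k+1]}\bar B_j+2 .
\]
There are $O(f^4)$ grid pairs. At each of them $R_j$ is centered and satisfies \eqref{conc} with variance bound $l-k+1$. By the Cauchy--Schwarz inequality, $\log\E e^{R_j^*(k,l)}\le C(l-k+\log f)$.

The blocks are independent, and there are at most $4^K$ sequences $(\lfloor h_j\rfloor)$. Jensen's inequality gives
\[
\E\max_h\sum_j|R_j(h_{j-1},h_j)|\le K\log4+CK(1+\log f).\qedhere
\]
\end{proof}

\begin{lem}\label{slopes}
Let $f$ be a large number, $p=\lceil f^{7/20}\rceil$ and $K=2^p$. Let $\Psi$ be $\Phi$, or $\kappa x^2$ with $\frac1{16}\le\kappa\le\frac14$. For every fixed $b$, with probability $1-O(K^{-b})$, each maximizer for $V_K(f\Psi)$ satisfies
\[
\max_j|x_j-x_{j-1}|\le C_bf^{-1/40}.
\]
\end{lem}

\begin{proof}
We first check that $\max|x_j|\le K^2$. For $\Phi$ this follows from the constraints. For the quadratic penalty, we may assume that $|W_j(x)|\le K^{1/2}(1+|x|)^{2/3}$ for all $j<K$ and all $x$. Comparison with the zero path shows that $M=\max|x_j|$ satisfies $M^2/K\le K^{3/2}(1+M)^{2/3}$, so $M\le K^2$.

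Let $I$ be a dyadic interval of length $|I|\ge2$. Write $\beta_I$ for the mean slope of a path on $I$, and $\beta_I\pm d_I$ for its mean slopes on the two halves. Let $\Delta_I$ be the change in $\sum_jW_j(x_j)$ when the chord on $I$ is replaced by the chords on its halves. Given the three heights involved, $\Delta_I$ is centered Gaussian with variance $|I|^2|d_I|/4$. Take a union bound over all $I$ and all heights in $K^{-8}\mathbb Z\cap[-K^2,K^2]$, and use the modulus of continuity of the $W_j$. With probability $1-O(K^{-b})$, all paths bounded by $K^2$ then satisfy
\begin{equation}\label{tent}
|\Delta_I|\le C\sqrt p\,|I|\sqrt{|d_I|}+K^{-2}\qquad\text{for all }I.
\end{equation}

Now take a maximizer, and put
\[
e_I=\tfrac12\Psi(\beta_I+d_I)+\tfrac12\Psi(\beta_I-d_I)-\Psi(\beta_I),\qquad E_J=\sum_{I\subseteq J}\frac{|I|}{|J|}e_I .
\]
Replacing the path on $J$ by its chord lowers the penalty by $f|J|E_J$. Hence $f|J|E_J\le\sum_{I\subseteq J}\Delta_I$.

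Put $w_I=1+\beta_I$ if $\Psi=\Phi$, and $w_I=1$ otherwise. In both cases $d_I^2\le16e_Iw_I^{3/2}$; for $\Phi$ this follows from the power series of the square root. By concavity, $\sum_{I\subseteq J}(|I|/|J|)\sqrt{w_I}\le p\sqrt{w_J}$. If $|\beta_J|\le1$, then \eqref{tent} and H\"older's inequality give
\[
fE_J\le Cp^{5/4}E_J^{1/4}+K^{-2}.
\]
Thus $E_J\le Cp^{5/3}f^{-4/3}$, and so $|d_J|\le Cp^{5/6}f^{-2/3}$. Start from $\beta_{[0,K]}=0$ and descend through the $p$ levels. All slopes stay below $Cp^{11/6}f^{-2/3}\le Cf^{-1/40}<1$ in absolute value.
\end{proof}

\begin{prop}\label{growth}
As $N\to\infty$, $f(N)\sim\gamma(\log N)^{3/4}$. Moreover, with $s=\log N$,
\begin{align}
f(m)&=f(N)(1+O(s^{-1/2}))&&(N/s\le m\le Ns),\label{reg1}\\
f(m)&\le f(N)(1+O(s^{-1/2}))&&(m\le N),\label{reg2}\\
\sqrt N\,\E\ell_N(1)&=\tfrac12f(N)(1+O(s^{-1/4})).\label{reg3}
\end{align}
\end{prop}

\begin{proof}
Let $n\to\infty$, put $f=f(n)$, and choose $K$ as in Lemma \ref{slopes}. Fix $0<\eta<1/2$. On the events of that lemma,
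\[
V_K\big((1+\eta)fx^2/8\big)\le V_K(f\Phi)\le V_K\big((1-\eta)fx^2/8\big).
\]
These variables are nonnegative and have second moments at most $K^C$. For large $b$, the exceptional events therefore contribute $o(1)$ to their means. Since $f^{-1/3}\log K$ has order $f^{1/60}$, which dominates $\log f$, Lemma \ref{two} and \eqref{opw} give
\[
f(Kn)-f(n)=(1+o(1))\,4^{1/3}\alpha f^{-1/3}\log K .
\]
Hence $f(Kn)^{4/3}-f(n)^{4/3}=(1+o(1))\gamma^{4/3}\log K$. Iteration yields a sequence $n_j$ along which $f(n_j)\sim\gamma(\log n_j)^{3/4}$. It satisfies $n_{j+1}/n_j\to\infty$ and $\log n_{j+1}\sim\log n_j$. For $n_j\le N\le n_{j+1}$, compare $f(N)$ with $f(n_{j-1})$ and $f(n_{j+2})$ by \eqref{almost}. This proves the first claim.

Next take $n=\lfloor N/s^2\rfloor$ and $K=\lceil2s^4\rceil$. For $N/s\le m\le Ns$, Lemma \ref{two} and \eqref{almost} give
\[
f(n)(1-O(1/s))\le f(m)\le f(Kn)(1+O(1/s))\le f(n)+O(\log s).
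\]
This proves \eqref{reg1}, and \eqref{reg2} follows from \eqref{reg1} and \eqref{almost}. Finally, by concavity, $g(N)-g(N-1)$ lies between the mean slopes of $g$ on $[N,N+k]$ and on $[N-k,N]$. Taking $k=\lfloor Ns^{-1/4}\rfloor$ and using \eqref{reg1} gives \eqref{reg3}.
\end{proof}

\section{Optimal Paths and Moment Generating Functions}

In this section $N$ is large, and
\[
s=\log N,\qquad\eps=s^{-1/16},\qquad\delta=s^{-1/32},\qquad\tau_N=\log f(N).
\]
A quantity is \emph{negligible}, written $\negl(N)$, if it is $O(\exp(-cs^{5/4}))$. An event is negligible if its probability is. A negligible quantity remains so after multiplication by any fixed power of $N$.

\subsection{Straightness and Decoupling}

\begin{lem}\label{straight}
Outside a negligible event, the following hold.
\begin{itemize}
\item[(i)] For all $0\le i\le j\le2N$ and $0\le u\le v\le2$,
\[
|G_{i,j}(u,v)-g(j-i)\sqrt{v-u}|\le s^{5/8}\sqrt{j(v+N^{-3})}.
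\]
For $j\ge N^{1/4}$ and $v\ge N^{-3}$, the right side is $O(\eps^2)g(j)\sqrt v$.
\item[(ii)] For all $N^{1/3}\le m\le N$ and $m/2\le m'\le m$,
\[
\frac{T_{N,m'}}{T_{N,m}}=\frac{m'}m(1+O(\eps)),\qquad T_{N,m}=\frac mN\exp\Big\{O\Big(\eps+\eps\log\frac Nm\Big)\Big\}\ge N^{-2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Apply \eqref{conc} on a grid of mesh $N^{-20}$. Outside a negligible event, each $B_k$ with $k\le2N$ oscillates by at most $N^{-9}$ over every subinterval of $[0,2]$ of that length. This extends the estimate to all $u,v$. The last claim of (i) follows from Proposition \ref{growth}.

Since $G_{0,N}(0,1)=G_{0,N}(0,T_{N,N})$, part (i) gives $T_{N,N}=1+O(\eps)$. Suppose that $w=T_{N,m}\ge N^{-2}$, and write $T_{N,m'}=yw$. Then
\[
G_{0,m}(0,w)=G_{0,m'}(0,yw)+G_{m',m}(yw,w).
\]
Put $\theta=g(m')^2/g(m)^2$. By Lemma \ref{gbasic}, $g(m-m')^2\le(1-\theta)g(m)^2$. Hence (i) gives
\[
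1-O(\eps^2)\le\sqrt{\theta y}+\sqrt{(1-\theta)(1-y)}\le1-\tfrac12(\sqrt\theta-\sqrt y)^2 .
\]
So $y=\theta+O(\eps)=m'/m+O(\eps)$, by \eqref{reg1}. Descend from $N$ by successive halvings. The accumulated error is at most a factor $e^{C\eps s}=N^{o(1)}$, so the hypothesis $w\ge N^{-2}$ persists.
\end{proof}

For real random variables, write $U\approx V$ if, uniformly in $x$,
\[
\P(V>x+C\eps)-\negl(N)\le\P(U>x)\le\P(V>x-C\eps)+\negl(N).
\]
This relation is preserved by adding an independent variable to both sides.

The next lemma says that the crossing time at column $m$ hardly depends on the first $m$ columns. From now on $h=N^{-10}$.

\begin{lem}\label{decouple}
Let $N^{1/2}\le m\le N$. Let $\mathcal T$ be the set of crossing times at column $m$ for $G_{0,N}(h,1)$ and for $G_{i,N}(0,1)$, $0\le i\le m/s$. On an enlarged probability space there are variables $T^-,T^+\in[N^{-3},2]$, independent of $(B_1,\dots,B_m)$, such that $\log T^\pm\approx\log T_{N,m}$ and, outside a negligible event, $\mathcal T\subset[T^-,T^+]$.
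\end{lem}

\begin{proof}
The elements of $\mathcal T$ have the laws of $h+(1-h)T_{N,m}$ and of $T_{N-i,m-i}$. If $m>N/2$, Lemma \ref{straight} allows us to take $T^\pm=e^{\pm C\eps}m/N$.

Let $m\le N/2$. Put $m^\pm=\lfloor(1\pm\eps)m\rfloor$ and $N^\pm=N-m+m^\pm$. Replace the first $m$ columns by $m^\pm$ new independent columns, and let $H^\pm(u)$ be their passage value on $[0,u]$. Let $w^\pm$ be the crossing time at the last new column in the resulting system. Then $w^\pm$ maximizes $H^\pm(u)+G_{m,N}(u,1)$. It is independent of $(B_1,\dots,B_m)$ and has the law of $T_{N^\pm,m^\pm}$.

Each $w\in\mathcal T$ maximizes $H(u)+G_{m,N}(u,1)$, where $H(u)$ is $G_{0,m}(h,u)$ or $G_{i,m}(0,u)$. By Lemma \ref{straight} and \eqref{reg1}, outside a negligible event all of $w,w^\pm$ are at least $N^{-2}$, and
\[
H^\pm(u)-H(u)=\pm\tfrac12\eps\,g(m)\sqrt u\,(1+O(\eps))\qquad(N^{-2}\le u\le1).
\]
Adding the two optimality inequalities gives $(H^\pm-H)(w^\pm)\ge(H^\pm-H)(w)$. Therefore
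\[
e^{-C\eps}w^-\le w\le e^{C\eps}w^+ .
\]
Let $T^\pm$ be $e^{\pm C\eps}w^\pm$, truncated to $[N^{-3},2]$.

Taking $w=T_{N,m}$ gives one half of each relation $\log T^\pm\approx\log T_{N,m}$. For the other halves, Lemmas \ref{order}(i) and \ref{straight}(ii) give, outside a negligible event,
\[
T_{N^+,m^+}\le T_{N,m^+}\le e^{C\eps}T_{N,m},\qquad T_{N^-,m^-}\ge T_{N,m^-}\ge e^{-C\eps}T_{N,m}.\qedhere
\]
\end{proof}

For $N^{1/2}\le m\le N$, an integer $r\ge0$ and a weight $\omega\in[0,1]$, define
\begin{align*}
X_{N,m}&=\tfrac12\log\Big(\frac Nm\max\{T_{N,m},N^{-2}\}\Big),\\
\Lambda_N&=\tfrac12\log N+\omega\log\ell^0_N(1)+(1-\omega)\log\ell^r_N(1).
\end{align*}
Then $|X_{N,m}|\le s$, and the truncation at $N^{-2}$ is active only on a negligible event. For $r=0$ we have $e^{\Lambda_N}=\sqrt N\ell_N(1)$. Positive $r$ is needed only in Section 6.

We record how $\approx$ acts on transforms. For $\operatorname{Re}z>0$ we have $\E e^{zU}=z\int e^{zx}\P(U>x)\,dx$. Hence $U\approx V$ implies
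\begin{equation}\label{real}
\E e^{zU}=e^{O(|z|\eps)}\E e^{zV}+\negl(N)
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $|U|,|V|\le Cs$, and $z$ is real with $|z|\le s^{1/8}$ (for $z<0$, use $-U$ and $-V$);
\item[(b)] $0<z\le Q$ for a fixed $Q$, and each of $e^U,e^V$ exceeds $y\sqrt N$ with probability at most $4e^{-y^2/2}$ for all $y>0$.
\end{itemize}
Under the tail bound in (b), and for $z$ in a compact subset of the open right half-plane, we also have
\begin{equation}\label{complex}
|\E e^{zU}-\E e^{zV}|\le C\eps\,\E e^{(\operatorname{Re}z)V}+\negl(N).
\end{equation}
Indeed, $|\P(U>x)-\P(V>x)|\le\P(x-C\eps<V\le x+C\eps)+\negl(N)$. The tail bound in (b) holds for $\Lambda_N$, and for $X_{N,m}$ plus a copy of $\Lambda_m$, because $\ell^r_m(1)\le\max_{[0,1]}B_{r+1}$.

\begin{lem}\label{conv}
Let $N^{1/2}\le m'\le m\le N$ and $r+1\le m/s$. Let $X'_{m,m'}$ and $\Lambda'_m$ be copies of $X_{m,m'}$ and $\Lambda_m$ that are independent of $X_{N,m}$. Uniformly in all parameters,
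\begin{gather}
X_{N,m'}\approx X_{N,m}+X'_{m,m'},\qquad\Lambda_N\approx X_{N,m}+\Lambda'_m,\label{add}\\
\E e^{\pm X_{N,m}}=e^{\tau_N-\tau_m}(1+O(\eps)).\label{twomom}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{comp} and Lemmas \ref{order} and \ref{decouple}, outside a negligible event,
\begin{gather*}
T_{m,m'}(T^-)\le T_{N,m'}\le T_{m,m'}(T^+),\qquad \ell^j_m(T^-)\le\ell_N^j(1)\le\ell^j_m(T^+)\quad(j=0,r),\\
D_m(T^+)\le D_N(1)\le D_m(T^-).
\end{gather*}
Condition on $T^\pm$ and use Brownian scaling in the first $m$ columns. The first line then gives \eqref{add}.

Take $r=0$ and $z=1$ in \eqref{real}. This gives
\[
\sqrt N\,\E\ell_N(1)=(1+O(\eps))\,\E e^{X_{N,m}}\sqrt m\,\E\ell_m(1).
\]
By \eqref{reg3}, this is \eqref{twomom} with the plus sign.

For $v\ge N^{-3}$,
\[
\E D_m(v)=g(m)(\sqrt v-\sqrt{v-h})=\frac{h\,g(m)}{2\sqrt v}(1+O(N^{-7})).
\]
Take expectations in the bounds on $D_N(1)$. The variables involved have second moments at most $N^C$, so the exceptional event contributes a negligible amount. Thus $g(N)/g(m)$ lies between $\E(T^+)^{-1/2}$ and $\E(T^-)^{-1/2}$, up to factors $1+O(\eps)$. By \eqref{real}, both of these equal $(1+O(\eps))\sqrt{N/m}\,\E e^{-X_{N,m}}$. This proves \eqref{twomom} with the minus sign.
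\end{proof}

\subsection{Asymptotics of the Moment Generating Functions}

The two moments in \eqref{twomom} determine the mean and variance of $X_{N,m}$ once we know that it is rarely large. The following proof excludes large values by applying \eqref{twomom} at a bounded number of levels.

\begin{lem}\label{gauss}
Let $N^{1/2}\le m\le N$ and $\tau_N-\tau_m\le\delta$. Uniformly for $z$ in bounded subsets of $\mathbb C$,
\[
\E e^{zX_{N,m}}=e^{z^2(\tau_N-\tau_m)}+O(\delta^{4/3}).
\]
\end{lem}

\begin{proof}
For $m\le j\le k\le N$, put $\Delta_{k,j}=\tau_k-\tau_j+C_0\eps$, with $C_0$ a large constant. By \eqref{reg2} and \eqref{twomom}, we have $0\le\Delta_{k,j}\le2\delta$ and $\E e^{\pm X_{k,j}}\le e^{\Delta_{k,j}}$. Jensen's inequality and the bound $x^2\le2(\cosh x-1)$ give
\begin{equation}\label{mv}
|\E X_{k,j}|\le\Delta_{k,j},\qquad\E X_{k,j}^2\le3\Delta_{k,j}.
\end{equation}
Let $J=\lceil1/\delta\rceil$ and $\theta_l=\delta^{-1/2}(10\log s)^{-l}$. We claim that, for $l=0,\dots,32$,
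\begin{equation}\label{boot}
\E e^{\theta_l|X_{k,j}|}\le C\qquad\text{whenever }m\le j\le k\le N\text{ and }k/j\le2^{J^l}.
\end{equation}
For $l=0$, Lemma \ref{straight} gives $|X_{k,j}|\le C\eps$ outside a negligible event. On that event we use $|X_{k,j}|\le s$ and $\theta_0s=s^{65/64}$.

Assume \eqref{boot} for $l$, and let $k/j\le2^{J^{l+1}}$. Cut $[j,k]$ at the integers $\min\{k,j2^{iJ^l}\}$, $0\le i\le J$. This gives at most $J$ pieces, and \eqref{boot} applies to each. Put $\theta=\theta_{l+1}$, which is at least $1$ for large $N$. For all real $y$,
\[
e^y\le1+y+y^2+3s^{-10}e^{10|y|\log s}.
\]
Together with \eqref{mv} and \eqref{boot}, this shows that each piece $[j',k']$ satisfies
\[
\E e^{\pm\theta X_{k',j'}}\le1+4\theta^2\Delta_{k',j'}+Cs^{-10}.
\]
The numbers $\Delta_{k',j'}$ sum to at most $\tau_k-\tau_j+C_0J\eps=O(\delta)$. Applying \eqref{add} and \eqref{real} at most $J$ times gives
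\[
\E e^{\pm\theta X_{k,j}}\le\exp\{C(\theta J\eps+\theta^2\delta+Js^{-10})\}+\negl(N)\le C .
\]
This proves the claim.

Since $J^{32}\ge s$, the case $l=32$ applies to $X=X_{N,m}$. For each fixed $b$, it yields
\[
\E[|X|^3e^{b|X|}]\le C\theta_{32}^{-3}=O(\delta^{4/3}).
\]
Hence $\E e^{zX}=1+z\E X+\frac12z^2\E X^2+O(\delta^{4/3})$. Compare this with \eqref{twomom} at $z=\pm1$, recalling that $\eps=\delta^2$. We find that $\E X=O(\delta^{4/3})$ and $\E X^2=2(\tau_N-\tau_m)+O(\delta^{4/3})$. The lemma follows.
\end{proof}

\begin{prop}\label{modg}
Fix $Q>0$, and put $\psi_N(q)=f(N)^{-q^2}\E e^{q\Lambda_N}$.
\begin{itemize}
\item[(i)] As $m\to\infty$,
\[
\psi_N(q)=(1+o(1))\psi_m(q)+\negl(m),
\]
uniformly in $N\ge m$, $0<q\le Q$, $\omega\in[0,1]$ and $r+1\le m/(2\log m)$.
\item[(ii)] There is a continuous function $\psi:[0,\infty)\to(0,\infty)$, with $\psi(0)=1$ and $\psi(1)=\frac12$, such that uniformly in $0<q\le Q$,
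\[
\E(\sqrt N\ell_N(1))^q\sim\psi(q)f(N)^{q^2}.
\]
\item[(iii)] For each $q>0$, locally uniformly in $x>0$,
\[
\P\big(\sqrt N\ell_N(1)>xf(N)^{2q}\big)\sim\frac{\psi(q)\,x^{-q}f(N)^{-q^2}}{q\sqrt{4\pi\log f(N)}} .
\]
\end{itemize}
\end{prop}

\begin{proof}
Construct a chain $N=N_0>N_1>\dots>N_J=m$ as follows. Write $\delta_j=(\log N_j)^{-1/32}$. Let $N_{j+1}$ be the least integer $k\ge\max\{m,N_j^{1/2}\}$ with $\tau_{N_j}-\tau_k\le\delta_j$. By Proposition \ref{growth}, $\tau_k-\tau_{\lceil\sqrt k\rceil}\to\frac34\log2$ and $\tau_k-\tau_{k-1}=O((\log k)^{-1/2})$. So every step except possibly the last lowers $\tau$ by at least $\delta_j/2$. Also, $\delta_j$ has order $e^{-\tau_{N_j}/24}$. Consequently,
\begin{equation}\label{sum}
\sum_{j<J:\ u\le\tau_{N_j}<u+1}\delta_j^{4/3}=O(e^{-u/72}).
\end{equation}

By \eqref{real}, \eqref{add} and Lemma \ref{gauss},
\[
\psi_{N_j}(q)=(1+O(\delta_j^{4/3}))\psi_{N_{j+1}}(q)+\negl(N_j).
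\]
Iterating and using \eqref{sum} proves (i).

For the rest of the proof let $r=0$. For large $m$, the variable $\sqrt m\ell_m(1)$ has mean at least $2$ and second moment at most $m$. The Paley--Zygmund inequality gives $\P(\Lambda_m\ge0)\ge1/m$. So the additive error in (i) can be absorbed, and $\log\psi_N$ is uniformly Cauchy on $(0,Q]$. Each $\psi_m$ is continuous, and $\psi_m(0+)=1$ because $\ell_m(1)>0$ almost surely. This proves (ii), with $\psi(1)=\frac12$ by \eqref{reg3}.

For (iii), fix $q>0$ and consider the finite measure and its Fourier transform
\[
\nu_N(dy)=e^{-q^2\tau_N}\E\big[e^{q\Lambda_N};\ \Lambda_N-2q\tau_N\in dy\big],\qquad\chi_N(t)=\int e^{ity}\nu_N(dy).
\]
Apply \eqref{complex}, \eqref{add} and Lemma \ref{gauss} with $z=q+it$. For $t$ in a bounded set, we get
\[
\chi_{N_j}(t)=e^{-t^2(\tau_{N_j}-\tau_{N_{j+1}})}\chi_{N_{j+1}}(t)+O(\delta_j^{4/3}).
\]
Therefore
\[
\chi_N(t)=e^{-t^2(\tau_N-\tau_m)}\chi_m(t)+O\Big(\sum_{j<J}e^{-t^2(\tau_N-\tau_{N_j})}\delta_j^{4/3}\Big).
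\]
We draw two conclusions from this and \eqref{sum}. Keeping $m$ fixed gives
\[
|\chi_N(t)|\le C\exp\big(-\tau_N\min\{t^2,\tfrac1{144}\}\big).
\]
Letting first $N\to\infty$ and then $m\to\infty$ gives $\chi_N(u/\sqrt{\tau_N})\to\psi(q)e^{-u^2}$ for each real $u$.

Let $\varphi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give
\[
\sqrt{4\pi\tau_N}\int\varphi\,d\nu_N\longrightarrow\psi(q)\int\varphi(y)\,dy .
\]
Such test functions determine vague convergence \cite[Chapter 10]{Breiman}. Hence $\sqrt{4\pi\tau_N}\,\nu_N$ converges vaguely to $\psi(q)$ times Lebesgue measure. Testing against translates of a Fej\'er kernel also gives $\sup_y\sqrt{\tau_N}\,\nu_N([y,y+1])\le C$. Thus
\[
\P(\Lambda_N>2q\tau_N+\log x)=e^{-q^2\tau_N}\int_{(\log x,\infty)}e^{-qy}\,\nu_N(dy)\sim\frac{\psi(q)\,x^{-q}e^{-q^2\tau_N}}{q\sqrt{4\pi\tau_N}} .
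\]
Local uniformity follows from monotonicity in $x$.
\end{proof}

\section{Exact Tail Asymptotics for Marginal Distributions}

We now return to the stationary network. In this section $s=\log n$, negligibility refers to $n$, and constants may depend on $a_\pm$. We call a quantity or an event \emph{rare} if the quantity, or the probability of the event, is $O(\exp(-cs^{0.02}))$. A rare quantity is smaller than every negative power of $s$.

\begin{lem}\label{area}
Outside a negligible event, all maximizers in Lemma \ref{rep} with $k\le n$ satisfy $\sum_jt_j\le Cs^{5/2}$. Uniformly in $k\le n$, the event $|S_k-\E S_k|>s^{1.26}$ is rare.
\end{lem}

\begin{proof}
Use the node labels of Lemma \ref{rep}, and cut $[1,n]$ into the blocks $[2^j,2^{j+1})\cap[1,n]$. Let $G^{(j)}(v)$ be the passage value of block $j$ on $[0,v]$, without drift. Since $t_k$ is nonincreasing, $\sum_kt_k\ge\frac12\sum_j2^jt_{2^j}$. Hence
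\begin{equation}\label{half}
\max_t\sum_{k\le n}\big(B_k(t_k)-\tfrac12a_-t_k\big)\le\sum_j\sup_{v\ge0}\big(G^{(j)}(v)-\tfrac14a_-2^jv\big).
\end{equation}
Let $x=C_1s^{3/2}$. If the $j$th supremum exceeds $x$, then $G^{(j)}(2^{i-j}x)\ge c2^ix$ for some $i\ge0$. This variable has mean at most $Cs^{3/4}\sqrt{2^ix}$, and it satisfies \eqref{conc} with variance bound $2^ix$. For large $C_1$, the probability in question is at most $2\exp(-c2^is^{3/2})$. Summing over $i$ and $j$ shows that \eqref{half} is at most $Cs^{5/2}$ outside a negligible event. A maximizer in Lemma \ref{rep} has nonnegative value, and $a_k\ge a_-$. This gives the first claim.

Outside a negligible event, $S_k$ therefore equals the maximum over paths with $\sum_jt_j\le Cs^{5/2}$. Both variables lie between $0$ and $\sum_{j\le n}\sup_t(B_j(t)-a_-t)$, so their means differ by a negligible amount. Now apply \eqref{conc} to the restricted maximum.
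\end{proof}

Put $F_n=\gamma s^{3/4}$ and $\hat L_n=2\mu_nL_n/F_n$.

\begin{lem}\label{transfer}
Let $m=\lfloor n/s^2\rfloor$ and $0\le r\le\sqrt n$. Put $\mathbf L=(\hat L_n,\hat L_{n-r})$ and $\mathbf l=\sqrt m\,(\ell^0_m(1),\ell^r_m(1))$.
\begin{itemize}
\item[(i)] There is $\eta_n\to0$ such that, uniformly over coordinatewise nondecreasing functions $\varphi:\R_+^2\to[0,1]$,
\[
e^{-\eta_n}\E\varphi(e^{-\eta_n}\mathbf l)-{\rm rare}\le\E\varphi(\mathbf L)\le e^{\eta_n}\E\varphi(e^{\eta_n}\mathbf l)+{\rm rare}.
\]
\item[(ii)] Uniformly in $p,q\in[0,Q]$,
\[
\E[\hat L_n^p\hat L_{n-r}^q]=(1+o(1))\E[\mathbf l_1^p\mathbf l_2^q]+o(1).
\]
\end{itemize}
\end{lem}

\begin{proof}
Use column labels. A tilde indicates that $B_k(t)$ is replaced by $B_k(t)-a_{n+1-k}t$. By Lemma \ref{rep}, we may take
\[
S_{n-i}=\tilde G_{i,n}(0,\infty),\qquad L_{n-j}=\tilde\ell^j_n(\infty).
\]
Below, $i\in\{0,1,r,r+1\}$ and $j\in\{0,r\}$. By Lemma \ref{area}, outside a negligible event, these optimal paths cross every column up to $n/2$ before time $u_*=Cs^{5/2}/n$.

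\emph{Step 1: the crossing time at column $M=\lfloor ns^{-1/5}\rfloor$.} This time maximizes $\tilde G_{i,M}(0,u)+\tilde G_{M,n}(u,\infty)$. For fixed $u$,
\[
\tilde G_{M,n}(u,\infty)=\sum_{M<k\le n}B_k(u)-\mu_{n-M}u+S'(u),
\]
where $S'(u)$ has the law of $S_{n-M}$. We have $\mu_{n-M}=\mu_n+O(M)$, and $0\le g(M)-g(M-i)\le g(i)$ by concavity. Apply \eqref{conc} and Lemma \ref{area} on a grid of mesh $1/n$ covering $[0,u_*]$. It has $O(s^{5/2})$ points. Between grid points, use the monotonicity in $u$ of each of the two passage values. Outside a rare event, we obtain for all $u\le u_*$
\[
\tilde G_{i,M}(0,u)+\tilde G_{M,n}(u,\infty)=\E S_{n-M}+g(M)\sqrt u-\mu_nu+O(s^{1.26}+Mu).
\]
Put $u_0=g(M)^2/(4\mu_n^2)$, so that $\mu_nu_0$ has order $s^{1.3}$. With $u=u_0y^2$, the right side is
\[
\E S_{n-M}+\mu_nu_0\big\{1-(y-1)^2+O(s^{-0.04}+s^{-0.2}y^2)\big\}.
\]
So the crossing times lie between the two numbers $u_\pm=u_0(1\pm Cs^{-0.02})$. By Lemma \ref{order}(iii),
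\[
\tilde\ell^j_M(u_-)\le L_{n-j}\le\tilde\ell^j_M(u_+).
\]

\emph{Step 2: from column $M$ to column $m$.} The Cameron--Martin density of the first $M$ drifted motions on $[0,u_+]$ has second moment $\exp(O(Mu_0))=\exp(O(s^{1.1}))$. By the Cauchy--Schwarz inequality, negligible events remain negligible under the drift. We may therefore apply Lemma \ref{straight}(ii) to the optimal paths of $\tilde G_{i,M}(0,u_\pm)$. Since $\log(M/m)=O(\log s)$, they cross column $m$ at times $(1+o(1))u_0m/M$. Thus there are deterministic numbers
\[
v_\pm=(1+o(1))\frac{mF_n^2}{4\mu_n^2}
\]
such that $\tilde\ell^j_m(v_-)\le L_{n-j}\le\tilde\ell^j_m(v_+)$ outside a rare event.

\emph{Step 3: removing the drift.} For the first $m$ columns on $[0,v_+]$, the logarithm of the Cameron--Martin density is Gaussian, with mean and variance $O(mv_+)=O(s^{-5/2})$. Under either law, it is at most $s^{-1/2}$ in absolute value outside a negligible event. Brownian scaling now gives (i), because $\mu_{n-r}\sim\mu_n$ and $F_{n-r}\sim F_n$.

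\emph{Step 4: moments.} Let $m'=\lfloor n/s^5\rfloor$. Outside a negligible event, $L_n\le\tilde\ell_{m'}(u_*)$. Since $m'u_*=O(1)$, the Cauchy--Schwarz inequality and Proposition \ref{modg}(ii) give
\[
\E\tilde\ell_{m'}(u_*)^q\le C\big(\E\ell_{m'}(u_*)^{2q}\big)^{1/2}\le n^{-q}s^{C_q}.
\]
On the exceptional event, use $L_n\le\sup_t(B_1(t)-a_-t)$. It follows that $\E\hat L_n^q\le s^{C_q}$ for each $q>0$. Such bounds also hold for $\hat L_{n-r}$ and for the coordinates of $\mathbf l$.

Apply (i) to $\varphi(x,y)=s^{-b}\min\{x^py^q,s^b\}$. The truncation at $s^b$ changes the moments by at most $s^{C-b}$, where $C$ depends only on $Q$. Taking $b$ large proves (ii).
\end{proof}

We can now prove the main result. With $\psi$ as in Proposition \ref{modg}, put
\[
A(q)=2^{-q}\gamma^{q+q^2}\psi(q).
\]
This function is positive and continuous, and it does not depend on the network. In particular, $A(1)=\gamma^2/4=4(\alpha/3)^{3/2}$.

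\begin{thm}\label{marg}
Consider the network \eqref{model} under assumption \eqref{ass}, and let $Z_n=\mu_nL_n/\sigma^2$. As $n\to\infty$, the following hold.
\begin{itemize}
\item[(i)] For every $q>0$,
\[
\E Z_n^q\sim A(q)(\log n)^{\frac34q(q+1)}.
\]
\item[(ii)] For every $q>0$ and $x>0$,
\[
\P\big(Z_n>x(\log n)^{\frac34(1+2q)}\big)\sim\frac{A(q)\,x^{-q}(\log n)^{-\frac34q^2}}{q\sqrt{3\pi\log\log n}} .
\]
\item[(iii)] The variables
\[
\zeta_n=\frac{\log Z_n-\frac34\log\log n}{\sqrt{\frac32\log\log n}}
\]
converge in distribution to a standard normal variable.
\end{itemize}
\end{thm}

\begin{proof}
We have $Z_n=F_n\hat L_n/2$ and $f(m)\sim F_n$. Lemma \ref{transfer}(ii) and Proposition \ref{modg}(ii) give $\E\hat L_n^q\sim\psi(q)F_n^{q^2}$, uniformly in $0<q\le Q$. This proves (i), with the same uniformity.

The event in (ii) is $\{\hat L_n>2x\gamma^{-1-2q}F_n^{2q}\}$. Apply Lemma \ref{transfer}(i) to its indicator. Then use Proposition \ref{modg}(iii) and $4\pi\log F_n\sim3\pi\log\log n$.

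For (iii), take $q=u/\sqrt{\frac32\log\log n}$ in (i). Since $A(0)=1$, we get $\E e^{u\zeta_n}\to e^{u^2/2}$ for every $u>0$. By the continuity theorem for moment generating functions, the laws of $\zeta_n$ tilted by $e^{\zeta_n}$ converge to $N(1,1)$. Removing the tilt gives vague convergence of the original laws to $N(0,1)$. As the limit is a probability measure, the convergence is weak.
\end{proof}

\begin{cor}
Under assumption \eqref{ass}, $S_n/\E S_n\to1$ in probability, and
\[
\E S_n\sim\frac{\gamma^2\sigma^2}4\sum_{k\le n}\frac{(\log k)^{3/2}}{\mu_k}.
\]
If $a_k=a$ for all $k$, then $\E S_n\sim\gamma^2\sigma^2(\log n)^{5/2}/(10a)$.
\end{cor}

\begin{proof}
Sum Theorem \ref{marg}(i) with $q=1$. The sum has order $(\log n)^{5/2}$, so Lemma \ref{area} gives the convergence in probability.
\end{proof}

\section{Dependence in the Joint Stationary Distribution}

Two buffers at distance $r$ share the factors that come from scales larger than $r$. On smaller scales they are driven by different columns. This determines their dependence.

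\begin{thm}\label{joint}
Consider the network \eqref{model} under assumption \eqref{ass}. Let $r=r_n\to\infty$ with $r\le\sqrt n$.
\begin{itemize}
\item[(i)] For all $p,q>0$,
\[
\frac{\E[L_n^pL_{n-r}^q]}{\E L_n^p\;\E L_{n-r}^q}\sim\Big(\frac{\log n}{\log r}\Big)^{\frac32pq}.
\]
\item[(ii)] If $\log\log r/\log\log n\to1-\varrho$, then $(\zeta_n,\zeta_{n-r})$ converges in distribution to a pair of jointly Gaussian standard normal variables with correlation $\varrho$. In particular, the copula of $(L_n,L_{n-r})$ converges to the Gaussian copula with parameter $\varrho$.
\end{itemize}
\end{thm}

\begin{proof}
All estimates below are uniform in $p,q\in(0,Q]$. Put
\[
\Pi_N=\E\big[(\sqrt N\ell^0_N(1))^p(\sqrt N\ell^r_N(1))^q\big].
\]
This is $\E e^{(p+q)\Lambda_N}$ for the weight $\omega=p/(p+q)$.

Let $k=\lceil r\log^2r\rceil$. By Lemma \ref{straight}(ii), outside an event of probability $\negl(k)$, the optimal paths of $G_{0,k}(0,1)$ and $G_{1,k}(0,1)$ cross column $r$ at times $(1+o(1))r/k$. Lemma \ref{order}(iii) gives
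\[
\ell_r(v_-)\le\ell^0_k(1)\le\ell_r(v_+),
\]
with deterministic $v_\pm=(1+o(1))r/k$. These two bounds depend only on $B_1,\dots,B_r$. On the other hand, $\ell^r_k(1)$ depends only on $B_{r+1},\dots,B_k$, and it has the law of $\ell_{k-r}(1)$. The integrands have second moments at most $k^C$, so the exceptional event contributes $o(1)$. By Proposition \ref{modg}(ii),
\[
\Pi_k\sim\psi(p)\psi(q)f(r)^{p^2+q^2}.
\]

Let $m=\lfloor n/\log^2n\rfloor$. For large $n$ we have $k\le m$ and $r+1\le k/(2\log k)$. Proposition \ref{modg}(i) therefore gives $\Pi_m\sim\Pi_k(f(m)/f(k))^{(p+q)^2}$. Since $f(k)\sim f(r)\sim F_r$ and $f(m)\sim F_n$, Lemma \ref{transfer}(ii) yields
\[
\E[\hat L_n^p\hat L_{n-r}^q]\sim\psi(p)\psi(q)F_n^{p^2+q^2}(F_n/F_r)^{2pq}.
\]
Dividing by the marginal moments proves (i).

Now take $(p,q)=(u,v)/\sqrt{\frac32\log\log n}$ with $u,v>0$. Since $\log\log(n-r)-\log\log n\to0$, the uniform estimates give
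\[
\E e^{u\zeta_n+v\zeta_{n-r}}\longrightarrow\exp\big\{\tfrac12(u^2+v^2)+\varrho uv\big\}.
\]
The tilting argument in the proof of Theorem \ref{marg}(iii) gives convergence in distribution. Copulas are invariant under increasing maps of the coordinates, and the limiting marginals are continuous. So the copulas converge as well.
\end{proof}

\section{Concluding Remarks}

Theorems \ref{marg} and \ref{joint} describe the marginal and two-point distributions far down a Brownian tandem queue with intermediate inputs. We close with four comments on their scope.

\begin{enumerate}
\item The exponents come from the growth rate $f(N)\sim\gamma(\log N)^{3/4}$ and the two identities \eqref{twomom}. They do not depend on the value of $\alpha$. We have no closed form for $\alpha$, or for $\psi(q)$ when $q\ne0,1$.

\item The tail asymptotics hold as $n\to\infty$, at levels $(\log n)^\beta\sigma^2/\mu_n$ with fixed $\beta>3/4$. For fixed $n$, the tail of $L_n$ is bounded by an exponential one, and this is the regime of \cite{MR,DDZ}. The transition between the two regimes is not treated here.

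\item By the proof of Lemma \ref{rep}, $\ell_N(t)$ has the law of the content of node $N$ at time $t$ in a network with $\sigma=1$ and all $a_k=0$, started empty. Proposition \ref{modg} therefore also gives the moment and tail asymptotics of this critically loaded network.

\item Independence of the inputs and equality of their variances are used throughout. We expect the exponents to persist for unequal variances bounded away from zero and infinity, but we have not proved this.
\end{enumerate}

\end{document}
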